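\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\teta}{\widetilde{\eta}}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}

\begin{document}

\title{A short proof of the uniform error bound for\\
sequential Monte Carlo with biased weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential Monte Carlo (SMC) samplers for models with un-normalised
likelihoods are sometimes run with biased weights. Everitt, Johansen, Rowing
and Evdemon-Hogan showed that, under strong mixing, the resulting error in the
target distributions is bounded uniformly in time. This paper proves their
bound by a short induction, which compares the product of the exact and
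approximate targets with the same product in the opposite order. The two
products share a normalising constant, so that constant never has to be
estimated. The proof uses no forgetting or contraction theorem, and consists
of multiplying and integrating the inequalities that are assumed. It also
gives a smaller bound than the original, and needs only two of the three
original assumptions.
\end{abstract}

\section{Introduction}\label{sec:intro}

SMC samplers \citep{DelMoral2006} approximate a sequence of distributions by
alternately reweighting and moving a population of points. When the likelihood
contains an intractable normalising constant the weights must be estimated,
and the available estimates may be biased. Every iteration then introduces a
systematic error, and it is natural to ask whether these errors build up.
\citet[Proposition~1]{Everitt2017} show that they remain bounded if the moves
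mix sufficiently well.

This paper is concerned with the proof of that result. The obstacle to a
direct induction is that reweighting, which involves a renormalisation, can
increase the total variation distance between the exact target $\eta_t$ and
its approximation $\teta_t$ by more than the next move decreases it. We
instead propagate the inequality
\begin{equation}
\eta_t\otimes\teta_t\;\geq\;(1-\delta)\,\teta_t\otimes\eta_t
\label{eq:swap}
\end{equation}
between product measures. Specifically:
\begin{itemize}
\item Reweighting divides both sides by the same number. A relative error of
$\gamma$ in the weights therefore adds at most $2\gamma$ to $\delta$, however
variable the weights are.
\item A move with mixing constant $\epsilon$ multiplies $\delta$ by
$1-\epsilon^2$.
\end{itemize}
The fixed point of $\delta\mapsto(1-\epsilon^2)(\delta+2\gamma)$ is the
required bound. The rest of this section reviews the existing arguments and
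the ideas that we take from them. Section~\ref{sec:biased} states and
discusses the result, section~\ref{sec:conclusions} concludes, and the
complete proof is in appendix~\ref{sec:proof}.

\subsection{Telescoping decompositions}

\citet{Everitt2017} write the error at time $t$ as a telescoping sum of local
errors, each propagated by the nonlinear Feynman--Kac semigroup. A
perturbation lemma and a Dobrushin contraction control the local errors.
Their propagation, which is the substantial step, is controlled by quoting the
Lipschitz estimate of \citet[Proposition~4.3.6]{DelMoral2004}.
\citet{DelMoral2026} have recently used the same decomposition without strong
mixing, obtaining bounds of order $\Delta\log(1+\Delta^{-1})$ in the largest
local error $\Delta$.

\subsection{The Hilbert projective metric}\label{sub:hilbert}

The shortest existing route that we know of is the method of \citet{Atar1997}
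and \citet{LeGland2004}, based on the metric
\[
H(\mu,\nu)=\log\left(\Vert d\mu/d\nu\Vert_\infty\,
\Vert d\nu/d\mu\Vert_\infty\right).
\]
For $\gamma<1$, biased reweighting adds at most $\log\{(1+\gamma)/(1-\gamma)\}$
to $H$. By the theorem of \citet{Birkhoff1957}, a move contracts $H$ by the
factor $(1-\epsilon)/(1+\epsilon)$. A comparison of $H$ with total variation
then gives a bound of order $\gamma/\epsilon$ for small $\gamma$, and large
$\gamma$ is treated separately. Here the work is done by Birkhoff's theorem,
proofs of which may be found in \citet{Eveson1995} and \citet{Cohen2023}.

This is the closest earlier work, since for $\delta<1$ inequality
\eqref{eq:swap} is another way of writing
$H(\eta_t,\teta_t)\leq-\log(1-\delta)$. The advantage of the product form is
that it is a single linear inequality between two probability measures, from
which both the contraction and the total variation bound can be read off.

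\subsection{Product spaces and minorisation}

Doubling the state space and exchanging the two coordinates is an established
way of showing that a filter forgets its initial distribution
\citep{Kleptsyna2008,Douc2009,Gerber2015}. In that work the two filters have
the same weights, and their difference is estimated over the whole time
horizon. Our treatment of the move is Doeblin's classical minorisation
argument, in the form used for strongly mixing kernels by \citet{DelMoral2003}
and \citet{Balle2019}. The contribution of the present paper is to combine
these devices in the invariant \eqref{eq:swap}, which accommodates unequal
weights and can be checked one iteration at a time. No result from these
papers is assumed in the proof.

\section{Biased weights in SMC}\label{sec:biased}

\subsection{Error bounds}\label{sub:bounds}

As in \citet{Everitt2017}, the objects of study are the distributions that the
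particles approximate. Let $(E,\mathcal{E})$ be a measurable space, let
$M_1,M_2,\ldots$ be Markov kernels on it, and let
$G_t,\tG_t:E\to(0,\infty)$ be the measurable exact and approximate weight
functions. Write $\eta(G)=\int G\,d\eta$ and
\[
\Psi_G(\eta)(dx)=\frac{G(x)\,\eta(dx)}{\eta(G)},\qquad
(\eta M)(A)=\int\eta(dx)\,M(x,A).
\]
From a common initial distribution $\eta_0=\teta_0$, the two sequences of
targets are
\begin{equation}
\eta_{t+1}=\Psi_{G_t}(\eta_t)M_{t+1},\qquad
\teta_{t+1}=\Psi_{\tG_t}(\teta_t)M_{t+1},
\label{eq:flows}
\end{equation}
where $\eta_t(G_t)$ and $\teta_t(\tG_t)$ are finite, as they must be for
\eqref{eq:flows} to be defined. We keep the original convention
$\TV{\mu-\nu}=\sup_{A\in\mathcal{E}}\{\nu(A)-\mu(A)\}$. The assumptions are
the following, each holding for all $t$ and all $x,y\in E$.\footnote{In
\citet{Everitt2017}, A2 is expressed through the derivative
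$dM_t(x,\cdot)/dM_t(y,\cdot)$, and integrating gives the form used here. Their
A2 and A3 are printed with $\sup_t$ where $\inf_t$ is meant: their proof uses
the bounds at every $t$, and section~\ref{sub:toy} shows that the result fails
on the literal reading. The recursion \eqref{eq:flows} is the one given by the
operators $\Phi_t$ and $\widetilde{\Phi}_t$ in their proof.}
\begin{description}
\item[A1] (Relative Error) For some $\gamma\in[0,\infty)$,
\[
|G_t(x)-\tG_t(x)|\leq\gamma\,\tG_t(x).
\]
\item[A2] (Strong Mixing) For some $\epsilon(M)>0$,
\[
M_t(x,A)\geq\epsilon(M)\,M_t(y,A)\quad\text{for every }A\in\mathcal{E}.
\]
\item[A3] (Comparable Weights) For some $\epsilon(G)>0$,
\[
G_t(x)\geq\epsilon(G)\,G_t(y).
\]
\end{description}
Taking $A=E$ in A2 and $x=y$ in A3 shows that $\epsilon(M)\leq1$ and
$\epsilon(G)\leq1$.

\begin{prop}[Time-Uniform Error Bound]\label{prop:main}
Under A1 and A2,
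\begin{equation}
\sup_{n\geq0}\TV{\eta_n-\teta_n}\leq
\frac{2\gamma\,(1-\epsilon^2(M))}{\epsilon^2(M)}.
\label{eq:new}
\end{equation}
In particular, under A1, A2 and A3,
\begin{equation}
\sup_{n\geq0}\TV{\eta_n-\teta_n}\leq
\frac{4\gamma\,(1-\epsilon(M))}{\epsilon^3(M)\,\epsilon(G)}.
\label{eq:old}
\end{equation}
\end{prop}

Inequality \eqref{eq:old} is Proposition~1 of \citet{Everitt2017}, with the
same constant and with no restriction on $\gamma$ or on the state space.

\subsection{Toy example}\label{sub:toy}

A two-state model indicates how much room there is in these bounds. Let
$E=\{-1,1\}$ with $\eta_0$ uniform, and let $M_t$ change the state with
probability $\epsilon/(1+\epsilon)$, where $0<\epsilon\leq1$. Take $\tG_t=1$
and $G_t(x)=1+\gamma x$, where $0<\gamma<1$. Then A1--A3 hold with
$\epsilon(M)=\epsilon$. Every $\teta_t$ is uniform, and
$\TV{\eta_t-\teta_t}=m_t/2$, where the mean $m_t$ of $\eta_t$ satisfies
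\[
m_0=0,\qquad m_{t+1}=\tau\,\frac{m_t+\gamma}{1+\gamma m_t},\qquad
\tau=\frac{1-\epsilon}{1+\epsilon}.
\]
This sequence increases to the non-negative root of
$\gamma m^2+(1-\tau)m=\tau\gamma$. For fixed $\epsilon$, the limiting error is
therefore $\gamma(1-\epsilon)/(4\epsilon)+O(\gamma^3)$ as $\gamma\to0$, so the
linear dependence on $\gamma$ in \eqref{eq:new} cannot be improved.

The same model shows why A2 is imposed at every iteration. Use $\epsilon=1$ in
$M_1$ and $\epsilon=1/2$ thereafter. A supremum over $t$ would permit
$\epsilon(M)=1$ and hence a bound of zero, whereas the error at $t=2$ is
$\gamma/6$.

\subsection{Discussion}

The proof in appendix~\ref{sec:proof} gives three further statements with no
extra work. Write $\epsilon=\epsilon(M)$, and let $\delta$ be the right-hand
side of \eqref{eq:new}.
\begin{enumerate}
\item The two marginals of \eqref{eq:swap} give $\eta_t\geq(1-\delta)\teta_t$
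and $\teta_t\geq(1-\delta)\eta_t$. When $\delta<1$, the \emph{relative} error
in the probability of every event is thus controlled.
\item By \eqref{eq:reweighted} with $d=\delta$, the reweighted targets
$\Psi_{G_t}(\eta_t)$ and $\Psi_{\tG_t}(\teta_t)$ are within
$\delta+2\gamma=2\gamma/\epsilon^2$ in total variation.
\item Any two initial distributions satisfy the hypothesis of
Lemma~\ref{lem:step} with $d=1$. Taking $\gamma=0$ recovers the familiar
forgetting bound $(1-\epsilon^2)^t$. Forgetting is therefore a consequence of
this argument, whereas the original proof takes it as an input.
\end{enumerate}
We do not claim that \eqref{eq:new} is sharp, or that the redundancy of A3 is
a new phenomenon. The route of section~\ref{sub:hilbert} also avoids A3, and
for small $\gamma$ it has a better dependence on $\epsilon$, at the price of
invoking Birkhoff's theorem.

\section{Conclusions}\label{sec:conclusions}

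This paper shows that the uniform error bound for SMC with biased weights
follows from one inequality between product measures, preserved from each
iteration to the next. The telescoping sum, the semigroup stability estimate
and assumption A3 can all be dispensed with. The practical caution advised by
\citet{Everitt2017} still applies: A2 is restrictive, and the bound concerns
the normalised targets, so it does not prevent bias from accumulating in an
estimate of the evidence.

\appendix

\section{Proof of the error bound}\label{sec:proof}

Write $\epsilon=\epsilon(M)$. An inequality between measures is understood to
hold on every measurable set. We first follow \eqref{eq:swap} through one
iteration of \eqref{eq:flows}.

\begin{lemma}[One Iteration]\label{lem:step}
Assume A1 and A2, and let $d\geq0$. If
$\eta_t\otimes\teta_t\geq(1-d)\,\teta_t\otimes\eta_t$, then
\[
\eta_{t+1}\otimes\teta_{t+1}\geq
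\left\{1-(1-\epsilon^2)(d+2\gamma)\right\}\teta_{t+1}\otimes\eta_{t+1}.
\]
\end{lemma}

\begin{proof}
Put $\mu=\Psi_{G_t}(\eta_t)$, $\nu=\Psi_{\tG_t}(\teta_t)$ and $c=1-d-2\gamma$.

\emph{Reweighting.} We claim that
\begin{equation}
\mu\otimes\nu\geq c\,\nu\otimes\mu.
\label{eq:reweighted}
\end{equation}
This is trivial if $c\leq0$. Otherwise $1-d$ and $1-2\gamma$ are positive, and
A1 gives
\[
\frac{G_t(x)}{\tG_t(x)}\geq1-\gamma\geq(1-2\gamma)(1+\gamma)
\geq(1-2\gamma)\frac{G_t(y)}{\tG_t(y)}.
\]
Clear the denominators and multiply by the hypothesis. Since
$(1-2\gamma)(1-d)\geq c$,
\[
G_t(x)\tG_t(y)\,\eta_t(dx)\,\teta_t(dy)\geq
c\,\tG_t(x)G_t(y)\,\teta_t(dx)\,\eta_t(dy).
\]
Dividing both sides by $\eta_t(G_t)\,\teta_t(\tG_t)$ gives
\eqref{eq:reweighted}.

\emph{Moving.} By \eqref{eq:reweighted}, $\rho=\mu\otimes\nu-c\,\nu\otimes\mu$
is a non-negative measure of mass $1-c$. Let
$K((x,y),\cdot)=M_{t+1}(x,\cdot)\otimes M_{t+1}(y,\cdot)$. Applying A2 to each
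factor gives $K(z,\cdot)\geq\epsilon^2K(z',\cdot)$ for all $z,z'\in E^2$.
Integrating $z$ against $\rho$ and $z'$ against $\nu\otimes\mu$, we obtain
$\rho K\geq\epsilon^2(1-c)\,(\nu\otimes\mu)K$, that is,
\[
(\mu\otimes\nu)K\geq\left\{1-(1-\epsilon^2)(1-c)\right\}(\nu\otimes\mu)K.
\]
This is the assertion, because $(\mu\otimes\nu)K=\eta_{t+1}\otimes\teta_{t+1}$,
$(\nu\otimes\mu)K=\teta_{t+1}\otimes\eta_{t+1}$ and $1-c=d+2\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\delta=2\gamma(1-\epsilon^2)/\epsilon^2\geq0$, so that
$(1-\epsilon^2)(\delta+2\gamma)=\delta$. Inequality \eqref{eq:swap} holds at
$t=0$ because $\eta_0=\teta_0$, and hence at every $t$ by
Lemma~\ref{lem:step}. Evaluating it on $A\times E$ gives
\[
\teta_t(A)-\eta_t(A)\leq\delta\,\teta_t(A)\leq\delta,
\]
which proves \eqref{eq:new}. Finally, \eqref{eq:old} follows from
$1-\epsilon^2\leq2(1-\epsilon)$ and $\epsilon\,\epsilon(G)\leq1$.
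\end{proof}

\end{document}
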